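\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information When the Scheduler and the Adversary Can Both Save Energy: The Value of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) sends updates to $N$ users while an adaptive adversary jams one channel per slot. Each user has an arbitrary set of at least two channels. Each player has finitely many power levels and a budget, above its lowest level, on its \emph{long-run} average power. The payoff is the expectation of the pathwise upper limit of the average age. In the first part of the paper, we determine the value of this game exactly. It equals $\inf_{\phi}\sup_{\lambda\ge0}L(\lambda,\phi(\lambda))$, where $L$ is the Lagrangian dual function and $\phi$ ranges over the non-negative concave functions. Thus, the multiplier of the adversary is a concave function of the multiplier of the BS. We obtain an optimal policy for the adversary, and an $\epsilon$-optimal policy for the BS that needs only acknowledgments. In the second part, we show that the formula also holds in finite irreducible zero-sum stochastic games with one positive budget per player and actions that use no resource. When $N\ge8$ users share all channels, we express the value, up to an additive constant, by a max-min-max over three scalars. A counter example shows that both classical Lagrangian formulas can give the wrong value, and that affine $\phi$ do not suffice.
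\end{abstract}

\section{Introduction}
A base station (BS) keeps $N$ users up to date over $N_s$ channels, and an adversary jams one channel in every slot. User $i$ can be reached on a set $\mathcal N_{s,i}$ of channels, and these sets may overlap in any way. The powers selected by the two players determine whether a jammed packet survives. This network is due to Banerjee, Ulukus and Ephremides \cite{bue}, who bound the expected power of each player in every slot. We bound only the long-run average power, so energy can be stored. The adversary can then stay quiet, watch what the BS spends, and choose between an attack that ages the users and an attack that drains the BS. The BS must hold a reserve against a battery that it cannot see. We ask what age each player can guarantee.

Age-optimal scheduling without an adversary is studied in \cite{kadota}, and the average constraint of a single controller is classically handled by one Lagrange multiplier \cite{altman}. With an adversary, \cite{nguyen,garnaev} study static power games, \cite{xiao} studies the duration of jamming, and \cite{bbs} allows unconstrained erasures. The adversary in \cite{freshness} has a total budget, but the BS has none. For per-slot constraints on both players, \cite{bue} gives policies within factors $2$ and $4$ of optimal and examines equilibria among memoryless policies. In this paper, both players have long-run budgets and all policies are allowed.

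The theory of constrained stochastic games does not, to our knowledge, evaluate such a game. In \cite{shimkin}, only one player is constrained. In the equilibria of \cite{as}, a policy has to be feasible only against the equilibrium policy of the opponent, so they provide no guarantee against other opponents. In \cite{indep}, each player controls a separate state process, whereas our players both affect the ages. Determinacy \cite{martin} gives a value for bounded Borel payoffs, but no formula. Games with general Boolean combinations of long-run average conditions are undecidable \cite{velner}. Our arguments build on approachability \cite{blackwell} and its potential-based form \cite{hart}. The target set here is not convex; geometric conditions for non-convex and for constrained approachability appear in \cite{spinat,fournier}. The idea that a two-phase opponent can defeat a constrained player who does not know the second phase is from \cite{mty}.

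In the first part of this paper, we charge the players prices $\lambda$ and $\mu$ per unit of energy, and let $L(\lambda,\mu)$ be the resulting dual function. For every network with at least two channels per user and with budgets above the lowest power levels, we prove that the pathwise average age that either player can guarantee is
\begin{align}\label{eq:main}
\Delta^*=\inf_{\phi\ge0\ \mathrm{concave}}\ \sup_{\lambda\ge0}\ L(\lambda,\phi(\lambda)).
\end{align}
The adversary guarantees $\Delta^*$ exactly, and the BS guarantees $\Delta^*+\epsilon$ for every $\epsilon>0$. The BS operates at the point of the curve $\phi$ whose slope is the ratio of its own battery to an estimate of the battery of the adversary.

In the second part, we deduce the existence of $\epsilon$-Nash equilibria and extend \eqref{eq:main} to finite stochastic games under a reachability condition. For shared channels and $N\ge8$, we evaluate \eqref{eq:main} up to an additive constant. Finally, we give a network in which $\Delta^*$ lies strictly between $\sup_\lambda\inf_\mu L$ and $\inf_\mu\sup_\lambda L$.

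\section{System Model and Problem Formulation}
In slot $t$, the BS selects a user $i$, a channel in $\mathcal N_{s,i}$, and a power $P(t)\in\{p_1<\dots<p_n\}$. At the same time, the adversary selects a channel and a power $P'(t)\in\{p'_1<\dots<p'_m\}$. We assume $n,m\ge2$ and $|\mathcal N_{s,i}|\ge2$. The packet is delivered if the two channels differ. If they coincide and the powers are $p_j$ and $p'_k$, it is delivered with probability $f_{j,k}$. The matrix $\bm F=(f_{j,k})\in[0,1]^{n\times m}$ is arbitrary.

The age of user $i$ starts at $h_i(1)=1$. We set $h_i(t+1)=1$ after a delivery to user $i$ in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise. Let
\begin{align}
a(t)=\frac1N\sum_{i=1}^N h_i(t),\qquad \bar a=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T a(t).
\end{align}
The power constraints are
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T P(t)&\le\bar p,\label{eq:bs}\\
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T P'(t)&\le\tilde p,\label{eq:adv}
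\end{align}
where $\bar p>p_1$ and $\tilde p>p'_1$. We subtract the lowest level of each player from its levels and its budget. Hence, from now on, $p_1=p'_1=0$ and $\bar p,\tilde p>0$, and ``zero power'' means the lowest level.

A policy maps the past actions and outcomes to a distribution over the next action. It is \emph{admissible} if it meets its power constraint almost surely against every policy of the opponent. It is \emph{battery-safe} if, for every $T$, the energy it uses in the first $T$ slots never exceeds $T$ times the budget. Battery-safe policies are admissible. The payoff of a BS policy $\bm\pi$ against an adversarial policy $\bm\psi$ is $\Delta^{(\bm\pi,\bm\psi)}=\E[\bar a]$.

In \cite{bue}, the expectation is taken before the upper limit. Our upper bound holds for that criterion too. Our lower bound is claimed only for the pathwise criterion above.

For prices $\lambda,\mu\ge0$, consider the unconstrained $K$-slot zero-sum game in which all ages start at $1$ and the BS pays
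\begin{align}
\sum_{t=1}^K\big(a(t)+\lambda P(t)-\mu P'(t)\big).
\end{align}
We call this the \emph{priced game} and denote its value by $V_K(\lambda,\mu)$. Define
\begin{align}
H(\lambda,\mu)=\sup_{K\ge1}\frac{V_K(\lambda,\mu)}{K},\qquad
L(\lambda,\mu)=H(\lambda,\mu)-\lambda\bar p+\mu\tilde p.
\end{align}
A \emph{price curve} is a concave function $\phi:[0,\infty)\to[0,\infty)$. Every price curve is non-decreasing. The infimum in \eqref{eq:main}, which defines $\Delta^*$, is over all price curves.

\section{Algorithm and Analysis of Age}
Both players will play the priced game in consecutive blocks of slots. The \emph{local ages} in a block are the ages obtained by starting all users from $1$ in its first slot. They evolve as in the priced game and never exceed the true ages.

\begin{lemma}\label{lem:priced}
The priced game has the following properties.
\begin{enumerate}
\item Both players have optimal policies that depend only on the slot and the age vector. If $\lambda p_2>K^2$, the policy of the BS can be chosen to use only zero power.
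\item $V_K/K\to H$ as $K\to\infty$, and $0\le H\le2N$.
\item $H$ and $L$ are Lipschitz on $[0,\infty)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimal policies come from backward induction. Ages are at most $K$ and either player may use zero power throughout, so every continuation value lies in $[0,K^2]$. If $\lambda p_2>K^2$, every action of the BS with positive power is therefore strictly dominated in each stage game.

In the game of length $K+K'$, the adversary can play optimally for $K$ slots, and then optimally for $K'$ slots on the local ages. Thus $V_{K+K'}\ge V_K+V_{K'}$, and Fekete's lemma gives the limit. If the BS picks a uniform user and a uniform channel of that user at zero power, every user receives a packet with conditional probability at least $1/(2N)$ in each slot. Hence $V_K\le2NK$.

Finally, changing the prices to $(\lambda',\mu')$ changes every payoff by at most $K(p_n|\lambda-\lambda'|+p'_m|\mu-\mu'|)$.
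\end{proof}

In particular, $0\le\Delta^*\le2N$. We begin with the lower bound. Fix $w<\Delta^*$ and put
\begin{align}
X(T)=\sum_{t\le T}(a(t)-w),\qquad Y(T)=\sum_{t\le T}(P(t)-\bar p),\qquad R(T)=\sum_{t\le T}(\tilde p-P'(t)).
\end{align}
These are the excess age, the overdraft of the BS, and the battery of the adversary. Let
\[
W_{\lambda,\mu}=X+\lambda Y+\mu R .
\]
We look for the prices at which the adversary can convert a large $W_{\lambda,\mu}$ into a large $X$ or a large $Y$.

Call $(\lambda,\mu)\in[0,\infty)^2$ \emph{redeemable} if, for all $\delta,\xi>0$, there are $\delta',C,s_0>0$ with the following property. Let $s\ge s_0$, and take any history, of any length $T$, with
\begin{align}\label{eq:start}
0\le R(T)\le s,\qquad |Y(T)|\le s,\qquad W_{\lambda,\mu}(T)\ge\delta s .
\end{align}
Then the adversary has a continuation that keeps $R\ge0$ and stops at a time $T'\in[T,T+Cs]$ such that, against every BS policy,
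\[
\max\{X(T'),Y(T')\}\ge\delta's\quad\text{with probability at least }1-\xi .
\]

\begin{lemma}\label{lem:redeem}
There is $\lambda\ge0$ such that $(\lambda,\mu)$ is redeemable for every $\mu\ge0$.
\end{lemma}

\begin{proof}
We first note three facts.
\begin{itemize}
\item Every $(\lambda,0)$ is redeemable. Take $T'=T$ and $\delta'=\delta/(1+\lambda)$.
\item If $(\lambda,\mu)$ is redeemable and $0\le\mu'\le\mu$, then so is $(\lambda,\mu')$, because $R(T)\ge0$.
\item The redeemable set is convex. Indeed, $W_{\lambda,\mu}$ is affine in $(\lambda,\mu)$, so if \eqref{eq:start} holds at a point of a segment, it holds at one of the endpoints.
\end{itemize}
Suppose that the lemma is false. Then $\phi(\lambda)=\sup\{\mu:(\lambda,\mu)\text{ is redeemable}\}$ is finite everywhere, and it is a price curve. Since $w<\Delta^*$, there is $\lambda$ such that $L(\lambda,\mu)>w$ for $\mu=\phi(\lambda)$. Choose $K$ and $\gamma>0$ with
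\begin{align}\label{eq:gap}
V_K(\lambda,\mu)/K-\lambda\bar p+\mu\tilde p\ge w+2\gamma .
\end{align}
Let $\eta=\gamma/\max\{\tilde p,p'_m\}$, $\mu_+=\mu+\eta$ and $\mu_-=\max\{\mu-\eta,0\}$. Write $W_\pm=W_{\lambda,\mu_\pm}$. The pair $(\lambda,\mu_-)$ is redeemable by the first two facts. We show that $(\lambda,\mu_+)$ is redeemable, which contradicts the definition of $\phi$.

Start from a history satisfying \eqref{eq:start} for $W_+$. The adversary plays blocks of $K$ slots, using in each its optimal policy for the prices $(\lambda,\mu)$ on the local ages. It stops at the first block boundary at which $R<Kp'_m$, or after $k_0=\lceil2\eta s/(\gamma K)\rceil$ blocks. This keeps $R\ge0$.

The increment of $W_\pm$ in a block is at least the same increment computed with local ages. The latter is bounded, and its conditional mean is at least $\gamma K$ by \eqref{eq:gap} and the choice of $\eta$. By Kolmogorov's inequality for martingales, with probability $1-O(1/s)$,
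\begin{align}
W_\pm(T+kK)\ge W_\pm(T)+\gamma Kk-\delta s/4
\end{align}
for both signs and all $k$ up to the stop. This estimate is uniform over histories and BS policies. On this event there are two cases.
\begin{itemize}
\item If the battery causes the stop, then $W_-\ge W_+-2\eta Kp'_m\ge\delta s/2$ at the stop, for large $s$.
\item If $k_0$ blocks are played, then $W_-(T)\ge\delta s-2\eta s$ gives $W_-\ge3\delta s/4$ at the stop.
\end{itemize}
In both cases, $R$, $|Y|$ and the elapsed time are at most $C_1s$ for a constant $C_1$. The adversary now uses the redeemability of $(\lambda,\mu_-)$ at scale $C_1s$, with parameters $\delta/(2C_1)$ and $\xi/2$. The total failure probability is at most $\xi$ for large $s$.
\end{proof}

\begin{theorem}\label{th:lower}
The adversary has a battery-safe policy such that, against every BS policy, $\bar a\ge\Delta^*$ almost surely on the event \eqref{eq:bs}.
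\end{theorem}

\begin{proof}
Fix $w<\Delta^*$. Take $\lambda$ from Lemma~\ref{lem:redeem} and $\mu\ge0$ with $\mu\tilde p\ge w+\lambda\bar p+2$. We describe an attack that can follow any history of length $T_0$ with $R(T_0)\ge0$.

The adversary uses zero power up to a large time $T$. Then $X(T)\ge-wT$, $Y(T)\ge-\bar pT$ and $R(T)\ge\tilde p(T-T_0)$. Hence $W_{\lambda,\mu}(T)\ge T$ if $T\ge\mu\tilde pT_0$. With $c=\max\{\tilde p,\bar p,p_n\}$, condition \eqref{eq:start} holds for $s=cT$ and $\delta=1/c$. The adversary now applies redeemability with $\xi=1/2$. With conditional probability at least $1/2$, the attack ends at a time $T'$ with
\begin{align}\label{eq:hit}
\max\{X(T'),Y(T')\}\ge\delta''T',
\end{align}
where $\delta''=\delta'c/(1+Cc)>0$ does not depend on the history.

The adversary performs such attacks one after another, using each level $w=\Delta^*-1/j$, $j\ge1$, infinitely often. By the conditional Borel--Cantelli lemma, \eqref{eq:hit} almost surely occurs infinitely often for each level. On the event \eqref{eq:bs}, the inequality $Y(T')\ge\delta''T'$ holds only finitely often. Thus $X(T')>0$ infinitely often, and $\bar a\ge\Delta^*-1/j$ for every $j$.
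\end{proof}

Next, we construct a matching policy for the BS. Fix $\epsilon>0$ and put $w=\Delta^*+\epsilon/2$. Take a price curve $\phi_0$ with $\sup_\lambda L(\lambda,\phi_0(\lambda))<w$, and let
\[
\phi(\lambda)=\phi_0(\lambda+\eta)+\eta(2-e^{-\lambda}).
\]
Since $L$ is Lipschitz, we can choose $\eta>0$ so small that
\begin{align}\label{eq:curve}
L(\lambda,\phi(\lambda))\le w\qquad\text{for all }\lambda\ge0 .
\end{align}
For a block parameter $K\ge2$, to be chosen later, set
\[
M=\lceil2\log_2K\rceil,\quad \ell=K+NM,\quad \Lambda=1+K^2/p_2,\quad \sigma=\eta e^{-\Lambda},\quad \rho=1+Kp_n/\sigma .
\]
On $[0,\Lambda]$, the function $\phi$ is at least $\eta$, has slopes at least $\sigma$, is $\sigma$-strongly concave, and is $J$-Lipschitz for some $J$. For $b\in\mathbb R$ and $r>0$, define
\begin{align}
G(b,r)=\max_{0\le\lambda\le\Lambda}\{r\phi(\lambda)-\lambda b\}\ \ge0,
\end{align}
and let $\lambda(b,r)$ be the unique maximizer.

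\begin{lemma}\label{lem:smooth}
If $b\le\sigma r$, then $\lambda(b,r)=\Lambda$. Moreover, for all $b,b'$ and $r,r'>0$, with $\lambda=\lambda(b,r)$,
\begin{align}
G(b',r')\le G(b,r)+\phi(\lambda)(r'-r)-\lambda(b'-b)+\frac{(J|r'-r|+|b'-b|)^2}{2\sigma r}.
\end{align}
\end{lemma}

\begin{proof}
If $b\le\sigma r$, the maximized function is non-decreasing. For the second claim, let $\lambda'\in[0,\Lambda]$. Strong concavity and the Lipschitz bound give
\begin{align*}
r\phi(\lambda')-\lambda'b&\le G(b,r)-\tfrac12\sigma r(\lambda'-\lambda)^2,\\
(r'-r)\phi(\lambda')-\lambda'(b'-b)&\le(r'-r)\phi(\lambda)-\lambda(b'-b)+(J|r'-r|+|b'-b|)\,|\lambda'-\lambda| .
\end{align*}
Add these inequalities and maximize over $\lambda'$.
\end{proof}

Algorithm~\ref{alg} gives the policy. There, $b_k$ is the battery of the BS, and $r_k$ is a cautious estimate of the battery of the adversary. The BS never observes the jamming power. It infers from its own losses how much energy the adversary must have spent.

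\begin{algorithm}[h]
\caption{Scheduling along a price curve}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize}: $b_1=0$, $r_1=\rho$
\For{blocks $k=1,2,\dots$ of $\ell$ slots}
\State Set $\lambda_k=\lambda(b_k,r_k)$ and $\mu_k=\phi(\lambda_k)$.
\State For $K$ slots, play the policy of Lemma~\ref{lem:priced} for the prices $(\lambda_k,\mu_k)$ on the local ages.
\State Let $A_k$ be the sum over these slots of the average local age, and $E_k$ the energy used.
\State Transmit $M$ times to each user $i$ at zero power, each time on a uniform channel of $\mathcal N_{s,i}$.
\State Set $x_k=A_k-w\ell$, $\ y_k=E_k-\bar p\ell$, $\ \hat z_k=(x_k+\lambda_ky_k)/\mu_k$.
\State Set $b_{k+1}=b_k-y_k$ and $r_{k+1}=\max\{r_k-\hat z_k,\ \rho\sqrt{k+1}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} is battery-safe and uses no feedback other than acknowledgments. If $K$ is large enough, then against every adversarial policy, $\bar a\le\Delta^*+\epsilon$ almost surely on the event \eqref{eq:adv}.
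\end{theorem}

\begin{proof}
All quantities in the algorithm are determined by the actions of the BS and the deliveries. If $b_k\ge Kp_n$, the battery covers the whole block. Otherwise $b_k\le\sigma r_k$, so $\lambda_k=\Lambda$ by Lemma~\ref{lem:smooth}, and $E_k=0$ by Lemma~\ref{lem:priced}. Hence the policy is battery-safe. We bound the age in three steps.

\emph{Step 1: the estimate.} Let $E'_k$ be the energy used by the adversary in block $k$, and let $z_k=E'_k-\tilde p\ell$. Conditionally on the history before the block,
\[
\E[A_k+\lambda_kE_k-\mu_kE'_k]\le V_K(\lambda_k,\mu_k)\le\ell H(\lambda_k,\mu_k).
\]
Together with \eqref{eq:curve}, this gives
\begin{align}\label{eq:key}
\mu_k\,\E[\hat z_k-z_k]=\E[x_k+\lambda_ky_k-\mu_kz_k]\le\ell\big(L(\lambda_k,\mu_k)-w\big)\le0 .
\end{align}
The variables $\hat z_k-z_k$ are uniformly bounded, since $\mu_k\ge\eta$ and $\lambda_k\le\Lambda$. The strong law for martingales shows that, almost surely on \eqref{eq:adv},
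\begin{align}\label{eq:zhat}
\limsup_{k\to\infty}\frac1k\sum_{j\le k}\hat z_j\le0 .
\end{align}
Let $u_k=r_{k+1}-r_k+\hat z_k\ge0$. If $j\le k$ is the last index with $u_j>0$, then $r_{j+1}=\rho\sqrt{j+1}$, and
\[
\sum_{i\le k}u_i=\rho\sqrt{j+1}-\rho+\sum_{i\le j}\hat z_i .
\]
By \eqref{eq:zhat}, $\sum_{i\le k}u_i=o(k)$.

\emph{Step 2: the local ages.} The increments of $b_k$ and $r_k$ are bounded, and $r_k\ge\rho\sqrt k$. Lemma~\ref{lem:smooth} gives
\begin{align}
G(b_{k+1},r_{k+1})-G(b_k,r_k)&\le\mu_k(u_k-\hat z_k)+\lambda_ky_k+O(k^{-1/2})\nonumber\\
&=-x_k+\mu_ku_k+O(k^{-1/2}).
\end{align}
We sum over $k$ and use $G\ge0$ and $\mu_k\le\phi(\Lambda)$. This yields $\sum_{j\le k}x_j\le o(k)$, that is,
\begin{align}\label{eq:local}
\limsup_{k\to\infty}\frac1{k\ell}\sum_{j\le k}A_j\le w .
\end{align}

\emph{Step 3: the true ages.} Say that user $i$ is \emph{missed} in a block if all of its $M$ final transmissions fail. Each transmission succeeds with conditional probability at least $1/2$. Thus the missed blocks of a user are dominated by an i.i.d.\ Bernoulli sequence with parameter $2^{-M}$. Let $D_{k,i}$ be the number of consecutive blocks immediately before block $k$ in which user $i$ is missed. By this domination and the ergodic theorem, the upper limit of the average of $D_{k,i}$ over $k$ is almost surely at most $2^{1-M}$.

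Let $A_{k,i}$ be the sum and $S$ the maximum of the local ages of user $i$ in the first $K$ slots of block $k$. Then $S\le\sqrt{2A_{k,i}}$. The true age at the start of the block is at most $NM+D_{k,i}\ell$. It agrees with the local age after the first delivery, so the two differ in at most $S$ of the first $K$ slots. In the last $NM$ slots, the true age is at most $S+2NM+D_{k,i}\ell$. Therefore, the sum of the true ages of user $i$ over the block is at most
\begin{align}\label{eq:true}
A_{k,i}+2NM\sqrt{2A_{k,i}}+2(NM)^2+D_{k,i}\ell^2 .
\end{align}
Averaging over users and blocks, and using \eqref{eq:local} and Jensen's inequality, we obtain
\begin{align}
\bar a\le w+2NM\sqrt{2w/\ell}+2(NM)^2/\ell+2^{1-M}\ell .
\end{align}
The last three terms tend to $0$ as $K\to\infty$. Choose $K$ so that their sum is at most $\epsilon/2$.
\end{proof}

Against an admissible adversary, the same policy satisfies $\limsup_T\frac1T\sum_{t\le T}\E[a(t)]\le\Delta^*+\epsilon$. To see this, take expectations in \eqref{eq:true}, use $\E[D_{k,i}]\le2^{1-M}$, and apply the reverse Fatou lemma to the bounded averages in \eqref{eq:local}.

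\section{Equilibrium Points of the Average Age under Long-Run Power Constraints}
Theorems~\ref{th:lower} and~\ref{th:upper} together give the main result.

\begin{theorem}\label{th:value}
Over admissible policies, and also over battery-safe policies,
\begin{align}
\sup_{\bm\psi}\inf_{\bm\pi}\Delta^{(\bm\pi,\bm\psi)}=\inf_{\bm\pi}\sup_{\bm\psi}\Delta^{(\bm\pi,\bm\psi)}=\inf_{\phi}\sup_{\lambda\ge0}L(\lambda,\phi(\lambda)).
\end{align}
For every $\epsilon>0$, the policies of Theorems~\ref{th:lower} and~\ref{th:upper} form an $\epsilon$-Nash equilibrium. The value is the same whether the BS observes the past actions of the adversary or only acknowledgments.
\end{theorem}

The formula is not specific to the age metric. Consider a zero-sum stochastic game with finitely many states and actions, observed histories, and stage costs $a(t)\in[0,1]$. The minimizer and the maximizer use amounts $P(t)\ge0$ and $P'(t)\ge0$ of their resources, determined by the state and their own actions. They are subject to \eqref{eq:bs} and \eqref{eq:adv} with $\bar p,\tilde p>0$. Call an action \emph{free} if it uses no resource.

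\begin{theorem}\label{th:general}
Suppose that both players have a free action in every state. Suppose also that, using free actions, the minimizer can reach any state from any state in expected time at most $D$ against every opponent, as is the case for some $D$ in an irreducible game. Then the limit value $H(\lambda,\mu)$ of the priced game does not depend on the initial state, and the constrained game with payoff $\E[\bar a]$ has the value \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $V_K^s$ be the value of the $K$-stage priced game from state $s$. Free actions show that $0\le V^s_K\le K$ and that $V^s_K$ is non-decreasing in $K$. The minimizer can steer to $s'$ and then play optimally, so $V_K^s\le V_K^{s'}+D$ for all prices. The sequence $\min_sV^s_K$ is superadditive. Hence
\[
V^s_K/K\to H:=\sup_{K'}\min_{s'}V^{s'}_{K'}/K',\qquad V_K^s\le KH+D .
\]
As in Lemma~\ref{lem:priced}, $H$ is Lipschitz, and there is $\Lambda$, depending on $K$ but not on $\mu$, at which the minimizer optimally uses only free actions.

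The proofs of Lemma~\ref{lem:redeem} and Theorem~\ref{th:lower} now apply with $\min_sV^s_K$ in place of $V_K$, true costs in place of local ages, and the largest resource uses in place of $p_n$ and $p'_m$. For the upper bound, run Algorithm~\ref{alg} with true costs, $M=0$ and $x_k=A_k-wK-D$. The conclusion of \eqref{eq:key} still holds, and Steps 1 and 2 give $\bar a\le w+D/K$.
\end{proof}

Next, we evaluate $\Delta^*$ in the special case where every user can use all $N_s$ channels. For power pmfs $\bm e$ and $\bm d$, with mean powers $p(\bm e)$ and $p'(\bm d)$, define
\begin{align}\label{eq:g}
q(\bm e,\bm d)=1-\frac{1-\bm e^{\top}\bm F\bm d}{N_s},\qquad
g(b,c)=\min_{p(\bm e)\le b}\ \max_{p'(\bm d)\le c}\ \frac1{q(\bm e,\bm d)}\qquad(b,c\ge0).
\end{align}
Thus $g(b,c)\in[1,2]$ is the time per delivery under per-slot budgets $b$ and $c$. We set $g(b,c)=\infty$ for $b<0$.

The minimum and maximum in \eqref{eq:g} commute, because $q$ is bilinear. We note that this also applies to the $3\times3$ example of \cite{bue}, which is stated there to have no equilibrium. In that example, $\bm e=(0.25,0.25,0.5)$ and $\bm d=(0.1,0.55,0.35)$ form a saddle point. Both exhaust their budgets, $\bm F\bm d$ is affine and increasing in the transmit power, and $\bm e^\top\bm F$ is affine and decreasing in the jamming power.

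For long-run budgets, the relevant quantity is
\begin{align}\label{eq:three}
\Gamma=\sup_{0\le c<\tilde p}\ \inf_{0\le b\le\bar p}\ \sup_{0\le\theta<1}
\left[\theta\,g(b,c)+(1-\theta)\,g\!\left(\frac{\bar p-\theta b}{1-\theta},\frac{\tilde p-\theta c}{1-\theta}\right)\right].
\end{align}
It describes three moves. The adversary chooses a low power $c$ at which to save. The BS chooses the power $b$ to spend meanwhile. Only then does the adversary choose the relative length $1-\theta$ of an attack in which both batteries are emptied.

\begin{theorem}\label{th:shared}
If all users share all channels and $N\ge8$, then
\begin{align}
\frac12+\frac N2\,\Gamma\ \le\ \Delta^*\ \le\ \frac12+\frac{N^2}{2(N-7)}\,\Gamma .
\end{align}
In particular, $\Delta^*=N\Gamma/2+O(1)$, with an absolute constant.
\end{theorem}

We prove this through two lemmas. Let
\begin{align}\label{eq:hbar}
\bar H(\lambda,\mu)=\max_{\bm d}\min_{\bm e}\Big[\frac1{q(\bm e,\bm d)}+\lambda p(\bm e)-\mu p'(\bm d)\Big]
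=\sup_{c\ge0}\min_{b\ge0}\,[g(b,c)+\lambda b-\mu c].
\end{align}
For the second equality, fix $c$ and apply Sion's minimax theorem \cite{sion} to $1/q(\bm e,\bm d)+\lambda p(\bm e)$ under the constraint $p'(\bm d)\le c$. This function is continuous, convex in $\bm e$ and quasi-concave in $\bm d$, on compact convex sets. Put $\bar L=\bar H-\lambda\bar p+\mu\tilde p$.

\begin{lemma}\label{lem:H}
Let $w_0=N/2$ and $w_1=N^2/(2(N-7))$. In the setting of Theorem~\ref{th:shared}, for all $\lambda,\mu\ge0$,
\[
\tfrac12+w_0\bar H(\lambda/w_0,\mu/w_0)\le H(\lambda,\mu)\le\tfrac12+w_1\bar H(\lambda/w_1,\mu/w_1).
\]
\end{lemma}

\begin{proof}
Over $T$ slots, the ages of each user split into runs $1,2,\dots,x$. The run lengths of all users sum to $NT$, so
\begin{align}\label{eq:runs}
\sum_{t\le T}a(t)=\frac T2+\frac1{2N}\sum_{\rm runs}x^2 .
\end{align}

The lower bound follows the argument of \cite{kadota}. In each slot, the adversary independently picks a uniform channel and a power from $\bm d$. If $\bm e$ is the expected empirical power distribution of the BS, the expected number of runs is at most $Tq(\bm e,\bm d)+N$. By the Cauchy--Schwarz and Jensen inequalities, the expectation of \eqref{eq:runs} is at least $T/2+w_0T/(q(\bm e,\bm d)+N/T)$. Add the energy charges, divide by $T$, and let $T\to\infty$.

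For the upper bound, the BS uses a uniform channel and serves the users cyclically, moving on after each delivery. Let $I_t$ indicate a delivery in slot $t$. Put $\beta=7/N$, $\tau_1=\beta$ and $\tau_{t+1}=(1-\beta I_t)\tau_t+\beta$. We claim that, on every sample path,
\begin{align}\label{eq:filter}
\frac1{2N}\sum_{\rm runs}x^2\le w_1\sum_{t\le T}(2\tau_t-I_t\tau_t^2).
\end{align}
Given the claim, the BS draws its power in slot $t$ from a pmf $\bm e$ minimizing
\[
\max_{\bm d}\big[w_1(2\tau_t-q(\bm e,\bm d)\tau_t^2)+\lambda p(\bm e)-\mu p'(\bm d)\big].
\]
By the minimax theorem and $2\tau-q\tau^2\le1/q$, this minimum is at most $w_1\bar H(\lambda/w_1,\mu/w_1)$. The upper bound follows.

To prove \eqref{eq:filter}, let $t_1<\dots<t_\nu=T$ list the delivery slots together with $T$, and let $t_0=0$. Put $s_j=t_j-t_{j-1}$ for $1\le j\le\nu$, and $s_j=0$ for all other integers $j$. The run lengths are the non-zero values of $x_j=s_j+\dots+s_{j-N+1}$. Define $U_j=0$ for $j\le0$ and $U_j=(1-\beta)U_{j-1}+\beta s_j$ for $j\ge1$. Then $U_j=\tau_{t_j}$ for $1\le j\le\nu$. The recursion for $\tau_t$ gives
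\[
(\tau_{t+1}-\beta)^2-(\tau_t-\beta)^2\le\beta\big[(2\tau_t-I_t\tau_t^2)-(1-\beta)I_t\tau_t^2\big].
\]
Summing over $t$, we get
\begin{align}\label{eq:tele}
\sum_{t\le T}(2\tau_t-I_t\tau_t^2)\ge(1-\beta)\sum_{t\le T}I_t\tau_t^2+\frac{(\tau_{T+1}-\beta)^2}{\beta}\ge(1-\beta)\sum_jU_j^2 .
\end{align}
In the last step, the terms $U_j$ that do not correspond to deliveries form a geometric sequence with first term $\tau_{T+1}-\beta$ and ratio $1-\beta$.

At frequency $2\omega$, the Fourier transforms of $(x_j)$ and $(U_j)$ satisfy
\[
|\hat x|^2=|\hat U|^2\,\frac{\sin^2N\omega}{\sin^2\omega}\cdot\frac{\beta^2+4(1-\beta)\sin^2\omega}{\beta^2}
\le N^2|\hat U|^2\sin^2N\omega\Big(\frac1{N^2\sin^2\omega}+\frac4{49}\Big).
\]
We use the identity $N^2/\sin^2N\omega=\sum_{k=0}^{N-1}1/\sin^2(\omega+k\pi/N)$. Two of the angles in this sum lie within $\pi/N$ of a multiple of $\pi$, and at least one of them has $k\ne0$. Therefore,
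\[
\frac1{\sin^2N\omega}\ge\frac1{N^2\sin^2\omega}+\frac1{\pi^2}.
\]
Since $4/49<1/\pi^2$, Parseval's identity gives $\sum_jx_j^2\le N^2\sum_jU_j^2$. With \eqref{eq:tele}, this proves \eqref{eq:filter}.
\end{proof}

\begin{lemma}\label{lem:three}
$\inf_\phi\sup_{\lambda\ge0}\bar L(\lambda,\phi(\lambda))=\Gamma$.
\end{lemma}

\begin{proof}
Let $Q_c(\lambda)=\min_{b\ge0}[g(b,c)+\lambda(b-\bar p)]$, which is continuous and concave on $[0,\infty)$. By \eqref{eq:hbar},
\begin{align}\label{eq:Lbar}
\bar L(\lambda,\mu)=\sup_{c\ge0}\,[Q_c(\lambda)-\mu(c-\tilde p)].
\end{align}
Fix a level $w$. Say that $\phi$ \emph{covers} $c$ if $Q_c(\lambda)\le w+\phi(\lambda)(c-\tilde p)$ for all $\lambda\ge0$. Then $\sup_\lambda\bar L(\lambda,\phi(\lambda))\le w$ if and only if $\phi$ covers every $c\ge0$. The function $g(\cdot,c)$ is convex, non-increasing and lower semicontinuous. By Fenchel duality, the line $\mu_0+\kappa\lambda$ covers $c$ if and only if
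\begin{align}\label{eq:line}
g\big(\bar p+\kappa(c-\tilde p),\,c\big)\le w+\mu_0(c-\tilde p).
\end{align}

Suppose that a price curve $\phi$ covers all powers, and fix $c<\tilde p$. The concave function $\phi$ lies below the convex function $(w-Q_c)/(\tilde p-c)$. Hence a line $\mu_0+\kappa\lambda$ lies between them on $(0,\infty)$, and $\phi\ge0$ forces $\mu_0,\kappa\ge0$. Using continuity at $\lambda=0$, this line covers $c$ and every $c'\ge\tilde p$. By \eqref{eq:line}, $b=\bar p-\kappa(\tilde p-c)$ lies in $[0,\bar p]$. Given $\theta$, let $c'=(\tilde p-\theta c)/(1-\theta)$. Averaging \eqref{eq:line} at $c$ and $c'$ with weights $\theta$ and $1-\theta$ shows that the bracket in \eqref{eq:three} is at most $w$. Thus $\Gamma\le w$.

Conversely, let $w>\Gamma$. For each $c<\tilde p$, choose $b\in[0,\bar p]$ so that the bracket in \eqref{eq:three} is at most $w$ for all $\theta$. Set
\begin{align}\label{eq:choose}
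\kappa=\frac{\bar p-b}{\tilde p-c},\qquad \mu_0=\frac{w-g(b,c)}{\tilde p-c}.
\end{align}
Letting $\theta\to1$ shows that $\mu_0\ge0$. Condition \eqref{eq:line} holds with equality at $c$, and the bound on the bracket is exactly \eqref{eq:line} at every $c'\ge\tilde p$. The pointwise infimum of these lines over $c<\tilde p$ is a price curve. It covers each $c'\ge\tilde p$ because every line does. It covers each $c<\tilde p$ because it lies below the line chosen for $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shared}]
The maps $\phi\mapsto w_i\,\phi(\cdot/w_i)$, $i=0,1$, are bijections on the price curves. Substitute Lemma~\ref{lem:H} into \eqref{eq:main} and apply Lemma~\ref{lem:three}.
\end{proof}

Finally, we give a counter example to the simpler duality formulas. Consider two shared channels, BS powers $(0,2)$ with $\bar p=1$, adversarial powers $(0,1,3,5)$ with $\tilde p=2$, and
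\begin{align}
\bm F=\frac17\begin{bmatrix}5&3&1&0\\7&5&3&2\end{bmatrix}.
\end{align}
The rows differ by a constant, so $\bm F$ belongs to the special class for which \cite{bue} identifies a memoryless equilibrium.

\begin{theorem}\label{th:example}
In this network, for $N\ge10^4$,
\[
\sup_{\lambda\ge0}\inf_{\mu\ge0}L(\lambda,\mu)\ <\ \Delta^*\ <\ \inf_{\mu_0,\kappa\ge0}\sup_{\lambda\ge0}L(\lambda,\mu_0+\kappa\lambda)\ \le\ \inf_{\mu\ge0}\sup_{\lambda\ge0}L(\lambda,\mu).
\]
Both strict gaps grow linearly in $N$.
\end{theorem}

\begin{proof}
The last inequality is the case $\kappa=0$. We bound the first three quantities for $\bar L$, and then pass to $L$.

Here $g(b,c)=14/(\alpha(c)+\min\{b,2\})$, where $\alpha$ interpolates linearly between the values $12,10,8,7$ at $c=0,1,3,5$ and is constant afterwards. Between consecutive levels, $g$ is jointly convex, so $Q_c(\lambda)$ is convex in $c$. Hence only $c\in\{0,1,3,5\}$ matter in \eqref{eq:Lbar}.

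Write $g_c=g(1+\kappa(c-2),c)$. For $0\le\kappa\le1$,
\[
g_1=\frac{14}{11-\kappa},\qquad g_3=\frac{14}{9+\kappa},\qquad g_5=\frac{14}{8+\min\{3\kappa,1\}} .
\]
Also, $g_0=14/(13-2\kappa)$ for $\kappa\le1/2$, and $g_0=\infty$ for $\kappa>1/2$. The four two-point distributions on the levels with mean $2$ give the averages
\[
C_{03}=\frac{g_0+2g_3}3,\quad C_{05}=\frac{3g_0+2g_5}5,\quad C_{15}=\frac{3g_1+g_5}4,\quad C_{13}=\frac{g_1+g_3}2=\frac{140}{100-(1-\kappa)^2},
\]
which we view as functions of $\kappa$. Direct substitution shows that
\begin{align}\label{eq:num}
C_{03}(1/2),\ C_{05}(1/2),\ C_{15}(3/5),\ C_{13}(1)\ \le\ 1.4 .
\end{align}

\emph{The max-min value is at most $1.4$.} By linear programming duality, $\inf_\mu\bar L(\lambda,\mu)$ is the largest average of $Q_c(\lambda)$ over distributions on the levels with mean at most $2$. Since $Q_c$ is non-decreasing in $c$, this maximum is attained at one of the four distributions above. For each of them, the average of $Q_c(\lambda)$ is at most the corresponding $C(\kappa)$ for every $\kappa$. Now apply \eqref{eq:num}.

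\emph{We have $1.4015\le\Gamma\le1.4023$.} In \eqref{eq:three}, take $c=1$, write $b=1-\kappa$, and take $\theta=1/2$ or $\theta=3/4$. If $\kappa\le2/3$, then $C_{13}(\kappa)\ge C_{13}(2/3)>1.4015$. If $\kappa\ge2/3$, then $C_{15}(\kappa)\ge C_{15}(2/3)>1.405$. For the upper bound, let $w=1.4023>C_{13}(3/5)$. Form the lines \eqref{eq:choose} with $\kappa=1/2$ for $c=0$, and with $\kappa=3/5$ for $c=1$. Their intercepts are positive. By \eqref{eq:num} and the choice of $w$, both lines also cover $3$ and $5$. Their minimum is a price curve that covers all four levels.

\emph{The affine value is at least $1.4035$.} A line that covers $0$ has $\kappa\le1/2$. If it also covers $1$ and $3$ at level $w$, then $w\ge C_{13}(\kappa)\ge C_{13}(1/2)>1.4035$.

By Lemma~\ref{lem:H}, each of these three quantities for $L$, minus $1/2$, lies between $w_0$ and $w_1$ times its counterpart for $\bar L$. For $N\ge10^4$, we have $w_1/w_0<1.00071$. This is smaller than both $1.4015/1.4$ and $1.4035/1.4023$, which completes the proof.
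\end{proof}

\end{document}
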